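# Short proofs of existence and of ADMM convergence for discrete Mumford–Shah regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hohm, Storath and Weinmann proposed an ADMM splitting for discrete Mumford–Shah regularization of inverse problems. They proved that it converges when the directional variables are not coupled to each other ($\nu_k=0$), the coupling parameters increase with $\sum_k\mu_k^{-1/2}<\infty$, and the imaging operator is Lipschitz continuous. We derive this theorem from one telescoping inequality. The conditions on $\nu_k$ and $\mu_k$ are kept, but the Lipschitz assumption is not needed: any proper, nonnegative, lower semicontinuous data term is admissible. We also give a short proof of their existence theorem, which concerns $\ell^p$ data terms with a linear operator and coercive, lower semicontinuous data terms.

Keywords: Mumford–Shah functional, inverse problem, ADMM, convergence, existence of minimizers

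## 1. Introduction

Reconstructing an image from indirect, noisy measurements is usually ill-posed and calls for a regularizer. If edges are to be retained, a natural choice is the model of Mumford and Shah [10]. Its finite difference form [2, 4, 9] is

$$
\min_{u\in\mathbb R^{m\times n}}\; E(u)=\sum_{s=1}^S \omega_s\sum_{i,j}\min\big(\gamma,\ \alpha|(\nabla_{a_s}u)_{ij}|^q\big)+d(H(u),f). \tag{1}
$$

Here $\nabla_{a_s}$ is the difference operator in direction $a_s\in\mathbb Z^2\setminus\{0\}$, the weights $\omega_s$ are nonnegative, and $\alpha,\gamma,q>0$. The last term compares the output of the imaging operator $H$ with the data $f$. Hohm, Storath and Weinmann [9] approach (1) by the alternating direction method of multipliers (ADMM). Their analysis rests on two theorems: minimizers exist [9, theorem 2.1], and the iteration converges in the case $\nu_k=0$ [9, theorem 2.4].

Known existence proofs deal with the lack of coercivity in several ways. Fornasier and Ward [6] treat $\ell^2$ data terms by cutting the space into polyhedra and extending the Frank–Wolfe theorem. The proof in [9] also solves constrained subproblems, and then uses an exchange argument to show that the best solution minimizes (1). For the related Potts model, existence is shown in [12] and, by means of asymptotically level stable functions, in [3]. For univariate least squares problems with $H=\mathrm{id}$, it suffices to enumerate the partitions [11].

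The known convergence proofs rely on regularity of the data term. The proof in [9], adapted from work on the Potts model [3, 12, 13], compares the data step with the center of its quadratic penalty. Lipschitz continuity of $H$ then gives a recursion which bounds the residuals, and a second round of estimates yields the Cauchy property. Cai *et al* [3] treat geometric coupling sequences. They assume that the data term is convex with linearly growing subgradients (theorem 4.1) or bounded on its domain (theorem 4.2). In plug-and-play ADMM, Chan *et al* [5] assume a bounded gradient; see also [7].

In this paper, we give short, self-contained proofs of both theorems of [9]. For convergence, we compare the data step with the previous iterate, as is done in [3, theorem 4.2]. There, the resulting difference of data values is bounded by a constant. Our contribution is to keep this difference: after multiplication by $\mu_k^{-1/2}$, it telescopes. As a result, no bound on the residuals and no regularity estimate for the data term is required. For existence, the ingredients are standard. We use the jump set representation of [2, 8], as [11] does in one dimension. The simplification over [6, 9] is that the subproblems carry no constraints, which makes the Frank–Wolfe and exchange arguments unnecessary.

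Section 2 contains the proofs and some consequences. Section 3 indicates what remains open.

## 2. Analysis of the discrete problem and of the splitting scheme

We prove existence in section 2.1, recall the iteration in section 2.2, and prove its convergence in section 2.3. Further data terms and priors are discussed in section 2.4.

Throughout, $\|\cdot\|$ is the Euclidean norm, and we write

$$
D(u)=d(H(u),f),\qquad R_s(u)=\omega_s\sum_{i,j}\min\big(\gamma,\ \alpha|(\nabla_{a_s}u)_{ij}|^q\big),
$$

so that $E=D+\sum_sR_s$.

### 2.1. Existence of minimizers

We use one elementary fact: a lower semicontinuous, coercive function on a finite-dimensional space attains its infimum on every nonempty closed set.

**Theorem 2.1.** *Problem (1) has a minimizer in each of the following cases.*

*(a) $D(u)=\|Hu-f\|_p^p$, where $H:\mathbb R^{m\times n}\to\mathbb R^l$ is linear, not necessarily injective, and $p\in(0,\infty]$. (For $p=\infty$, read $\|Hu-f\|_\infty$.)*

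*(b) $H$ is possibly nonlinear, $d$ is a pseudo-metric, $D$ is lower semicontinuous, and there is $g$ such that $d(H(u),g)\to\infty$ as $\|u\|\to\infty$.*

**Proof.** In both cases $D(u)=\Psi(Bu)$, with $B$ linear and $\Psi\ge0$ lower semicontinuous and coercive. In (a), take $B=H$ and $\Psi=\|\cdot-f\|_p^p$. In (b), take $B=\mathrm{id}$ and $\Psi=D$, which is coercive because $D(u)\ge d(H(u),g)-d(f,g)$.

List the summands of positive weight in the regularizer as $c_e\min(\gamma,\alpha|\ell_e(u)|^q)$, $e\in I$, where $I$ is finite, $c_e>0$, and $\ell_e$ is linear. Choosing the smaller entry in each summand gives

$$
E(u)=\min_{J\subset I}E_J(u),\qquad E_J(u)=\Psi(Bu)+\alpha\sum_{e\notin J}c_e|\ell_e(u)|^q+\gamma\sum_{e\in J}c_e .
$$

Each $E_J(u)$ is a lower semicontinuous, coercive function of the vector $\big(Bu,(\ell_e(u))_{e\notin J}\big)$. As $u$ varies, this vector ranges over a linear subspace, which is closed. Hence $E_J$ has a minimizer $u_J$. Choose $J$ such that $E_J(u_J)$ is smallest. Then, for every $u$,

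$$
E(u_J)\le E_J(u_J)\le\min_{J'\subset I}E_{J'}(u)=E(u). \qquad\square
$$

The semicontinuity in (b) is not listed in [9, theorem 2.1], but the proof given there uses the stronger property that the functional is continuous. Some such assumption is necessary. Let $d$ be the Euclidean distance, $f=g=0$, $H(u)=u$ for $u\ne0$, and $H(0)\neq0$. Then $E$ is positive everywhere and has infimum $0$.

### 2.2. The ADMM iteration

The splitting of [9] uses one copy $u_s$ of the image for each direction and one copy $v$ for the data term. The constraints $v=u_s$ have multipliers $\lambda_s$ and coupling parameters $\mu_k>0$. The constraints $u_r=u_t$ have parameters $\nu_k$. In [9, theorem 2.4], the $\nu_k$ and the associated multipliers are zero. Starting from arbitrary $v^0$ and $\lambda^0_s$, the iteration then reads

$$
\begin{aligned}
u_s^{k+1}&\in\arg\min_u\; R_s(u)+\frac{\mu_k}{2}\Big\|v^k-u+\frac{\lambda_s^k}{\mu_k}\Big\|^2, && s=1,\dots,S,\\
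v^{k+1}&\in\arg\min_v\; D(v)+\frac{\mu_k}{2}\sum_{s=1}^S\Big\|v-u_s^{k+1}+\frac{\lambda_s^k}{\mu_k}\Big\|^2,\\
\lambda_s^{k+1}&=\lambda_s^k+\mu_k\big(v^{k+1}-u_s^{k+1}\big), && s=1,\dots,S.
\end{aligned}\tag{2}
$$

This is iteration (16) of [9]. The second line is written there as a proximal step at the mean $\bar z$ of the points $z_s=u_s^{k+1}-\lambda_s^k/\mu_k$. The two forms agree because $\sum_s\|v-z_s\|^2-S\|v-\bar z\|^2$ does not depend on $v$.

If $D\ge0$ is lower semicontinuous and not identically $\infty$, all minimizers in (2) exist, since the objectives are lower semicontinuous and coercive. They need not be unique, and any choice is allowed.

### 2.3. Convergence

The only property of the regularizer that we use is its boundedness:

$$
R_s\ge0,\qquad \sum_{s=1}^S\sup R_s\le M<\infty. \tag{3}
$$

For (1), this holds with $M=\gamma mn\sum_s\omega_s$.

**Theorem 2.2.** *Let $D:\mathbb R^{m\times n}\to[0,\infty]$ be not identically $\infty$, and let the $R_s$ satisfy (3). Let $(\mu_k)$ be positive and nondecreasing with $\sum_k\mu_k^{-1/2}<\infty$. Then, for every sequence satisfying (2), there is $v^*$ such that*

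$$
v^k\to v^*,\qquad u_s^k\to v^*,\qquad \frac{\lambda_s^k}{\mu_k}\to0\qquad\text{for all } s=1,\dots,S.
$$

Theorem 2.4 of [9] is the special case $D(u)=d'(H(u),f)^p$, where $p\ge1$ and $H$ is a Lipschitz map into a metric space $(X,d')$.

**Proof.** Put $t_k=\mu_k^{-1/2}$ and $D_k=D(v^k)$. For $k\ge1$, the value $D_k$ is finite by the minimality of $v^k$. Define $x^k=(x_s^k)_s$ and $y^k=(y_s^k)_s$ by

$$
x_s^k=v^k-u_s^{k+1}+\frac{\lambda_s^k}{\mu_k},\qquad
y_s^k=v^{k+1}-u_s^{k+1}+\frac{\lambda_s^k}{\mu_k}=\frac{\lambda_s^{k+1}}{\mu_k}.
$$

In (2), compare $u_s^{k+1}$ with the candidate $v^k+\lambda_s^k/\mu_k$ and sum over $s$. Then compare $v^{k+1}$ with the candidate $v^k$. This gives

$$
\frac{\mu_k}{2}\|x^k\|^2\le M,\qquad
D_{k+1}+\frac{\mu_k}{2}\|y^k\|^2\le D_k+\frac{\mu_k}{2}\|x^k\|^2\le D_k+M. \tag{4}
$$

The first inequality says $\|x^k\|\le\sqrt{2M}\,t_k$, so $\sum_k\|x^k\|<\infty$. Next, apply $a\le\frac12(1+a^2)$ to $a=\|y^k\|/t_k$, and use (4) together with $t_kD_{k+1}\ge t_{k+1}D_{k+1}$. For $k\ge1$, we get

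$$
\|y^k\|\le t_k\Big(\frac12+\frac{\mu_k}{2}\|y^k\|^2\Big)\le\Big(M+\frac12\Big)t_k+t_kD_k-t_{k+1}D_{k+1}. \tag{5}
$$

The last two terms telescope and $D\ge0$, so $\sum_k\|y^k\|<\infty$.

Hence the increments $v^{k+1}-v^k=y_s^k-x_s^k$ are absolutely summable, and $v^k$ converges to some $v^*$. Finally, $\|\lambda_s^{k+1}\|/\mu_{k+1}\le\|y^k\|\to0$, and therefore $u_s^{k+1}=v^k+\lambda_s^k/\mu_k-x_s^k\to v^*$. $\square$

The first estimate in (4) is the usual starting point; compare [9, equation (24)] and [12, 13]. Recognizing the new multiplier as the residual of the last primal step also occurs in [3]. Linearizing a square and then telescoping is familiar from finite length arguments such as that of [1]. In (5), the weights $t_k$ take the place of the Kurdyka–Łojasiewicz inequality used there.

### 2.4. Further data terms and priors

The hypotheses of [9, theorem 2.4] force $D$ to be finite and continuous. They thus exclude two data terms used in the experiments of that paper: the indicator function for inpainting and the $\ell^0$ term for impulsive noise. Both are nonnegative and lower semicontinuous, so theorem 2.2 applies to them when $\nu_k=0$. (For the Potts scheme of [3] with geometric coupling, such terms are covered by [3, theorem 4.2].) The same holds for $\|H(u)-f\|_p^p$ with any continuous $H$ and any $p>0$.

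The Potts priors $R_s(u)=\gamma\omega_s\|\nabla_{a_s}u\|_0$ satisfy (3), so theorem 2.2 also contains the convergence result [13, theorem 2.2]. Both proofs carry over to the vector-valued images of [9, section 2.6]. In the proof of theorem 2.1, one only replaces $|\ell_e(u)|^q$ by $\|\ell_e(u)\|_q^q$, and the proof of theorem 2.2 is unchanged.

## 3. Conclusion and outlook

Existence of minimizers for (1), under either hypothesis of theorem 2.1, reduces to finitely many unconstrained problems. Convergence of the splitting with $\nu_k=0$ and nondecreasing $\mu_k$ satisfying $\sum_k\mu_k^{-1/2}<\infty$ reduces to the single inequality (5). As in [9], the convergence statement concerns the iterates and does not assert that their limit minimizes (1). The case of general $\nu_k$, which is posed as an open problem in [9] and includes the choice made in its experiments, is not settled here.

## References

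[1] Attouch H, Bolte J and Svaiter B F 2013 Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods *Math. Program.* **137** 91–129

[2] Blake A and Zisserman A 1987 *Visual Reconstruction* (Cambridge, MA: MIT Press)

[3] Cai X, Fitschen J, Nikolova M, Steidl G and Storath M 2015 Disparity and optical flow partitioning using extended Potts priors *Inf. Inference* **4** 43–62 (theorem numbers as in arXiv:1405.1594)

[4] Chambolle A 1999 Finite-differences discretizations of the Mumford–Shah functional *ESAIM: Math. Modelling Numer. Anal.* **33** 261–88

[5] Chan S H, Wang X and Elgendy O A 2017 Plug-and-play ADMM for image restoration: fixed-point convergence and applications *IEEE Trans. Comput. Imaging* **3** 84–98

[6] Fornasier M and Ward R 2010 Iterative thresholding meets free-discontinuity problems *Found. Comput. Math.* **10** 527–67

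[7] Gavaskar R G and Chaudhury K N 2019 On the proof of fixed-point convergence for plug-and-play ADMM *IEEE Signal Process. Lett.* **26** 1817–21

[8] Geman S and Geman D 1984 Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images *IEEE Trans. Pattern Anal. Mach. Intell.* **6** 721–41

[9] Hohm K, Storath M and Weinmann A 2015 An algorithmic framework for Mumford–Shah regularization of inverse problems in imaging *Inverse Problems* **31** 115011

[10] Mumford D and Shah J 1989 Optimal approximations by piecewise smooth functions and associated variational problems *Commun. Pure Appl. Math.* **42** 577–685

[11] Storath M, Kiefer L and Weinmann A 2018 Smoothing for signals with discontinuities using higher order Mumford–Shah models, arXiv:1803.06156

[12] Storath M, Weinmann A and Demaret L 2014 Jump-sparse and sparse recovery using Potts functionals *IEEE Trans. Signal Process.* **62** 3654–66

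[13] Storath M, Weinmann A, Frikel J and Unser M 2015 Joint image reconstruction and segmentation using the Potts model *Inverse Problems* **31** 025003 (theorem numbers as in arXiv:1405.5850)
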